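# The Cost of Symmetry in Link Prediction via Relational Weisfeiler-Leman

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional message passing networks predict links in a knowledge graph by fixing a source and passing messages between possible targets. Their power is that of an asymmetric Weisfeiler-Leman test, which is strictly weaker than its symmetric counterpart. The gap closes if several networks are composed, with source and target exchanged between consecutive ones. We show that on graphs with $n$ nodes this takes $\Theta(n^2)$ networks in the worst case, even if each has unlimited depth and width, inverse relations, and global readout. In particular, the symmetric local test needs $\Theta(n^2)$ rounds, although both the weaker asymmetric test and the stronger folklore test stabilize in $O(n)$ rounds. More generally, the local $k$-dimensional test needs $(\Theta(n/k))^k$ rounds, uniformly for $k$ up to order $n^{1/3}$. The lower bounds hold on connected, uncolored graphs of bounded degree.

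## 1 Introduction

Conditional message passing neural networks (C-MPNNs) [1] are a family of link prediction models that includes NBFNets [2]. They represent a pair $(u,v)$ by holding the source $u$ fixed and aggregating over the neighbors of the target $v$. Huang et al. [1] match their distinguishing power with a test called $\mathsf{rawl}_2$. They place it strictly below the test $\mathsf{rwl}_2$, which aggregates at both ends of a pair.

Their characterization holds for arbitrary pairwise initializations that mark the source, and this suggests a way to remove the asymmetry. One can run a C-MPNN, transpose its output, and use the result to initialize another. Such a *stack* eventually reaches the power of $\mathsf{rwl}_2$. Since each member can propagate information across the whole graph, one might expect a few members to suffice.

This paper determines how many are needed. Our contributions are the following:

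- We characterize stacks of C-MPNNs and show that they form a strict infinite hierarchy between $\mathsf{rawl}_2$ and $\mathsf{rwl}_2$.
- We prove that matching $\mathsf{rwl}_2$ requires height $\Theta(n^2)$. The lower bound already applies to telling apart two targets of the same source.
- We determine the iteration number of the local $k$-dimensional test. It is $\Theta(n^k)$ for every fixed $k\ge2$, which exceeds that of the more expressive folklore test.
- We find the cost of all four steps in the hierarchy of [1], including those that add inverse relations.

## 2 Related work and motivation

Local higher-order tests were introduced by Morris et al. [3] to exploit sparsity, and were extended to knowledge graphs by Barceló et al. [4]. The two-dimensional local test also describes the strongest class of node-based subgraph networks in the hierarchy of Zhang et al. [5]. These works compare distinguishing power and cost per layer. Our concern is the number of layers.

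That number is well studied for the folklore test $k$-FWL, which refines the local $k$-dimensional test. For $k=2$, Lichter et al. [6] proved an $O(n\log n)$ bound, and Döring and Neuen [7] improved it to $O(n)$. For general $k$, Grohe et al. [8] proved an $O(kn^{k-1}\log n)$ bound. Lower bounds have risen from $\Omega(n)$ [9] to $\Omega(n^{k/2})$ [10] and recently to $\Omega_k(n^{k-1})$ [11].

Trade-offs between dimension and rounds [12, 13] also give lower bounds for tests lying between two folklore dimensions. However, no bound inherited from $k$-FWL can reach $n^k$ for fixed $k$. To our knowledge, no superlinear bound was known for the local test with $k=2$.

Our graphs encode parity equations in the manner of Cai, Fürer and Immerman [14]. The idea of folding a long computation into short rows with different periods comes from the compressed graphs of [10]. We couple the rows through only four shared equations, and show that local moves must advance along all rows in step. A related phenomenon is known for Cops and Robbers, where the position-counting bound on the capture time is tight for two or more cops [15].

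## 3 Background

### 3.1 Knowledge graphs and colorings

**Knowledge graphs.** A knowledge graph has a set $V$ of $n$ nodes and facts $r(w,v)$ over a set $R$ of relations. We write $\mathcal N_r(v)$ for the set of $w$ such that $r(w,v)$ is a fact. A simple undirected graph is a knowledge graph with one symmetric relation and no loops.

**Colorings.** A coloring of $V^k$ *refines* another if it separates all tuples that the other separates. Two colorings are *equivalent* if each refines the other. The *equality type* of a tuple records which entries coincide. Its *atomic type* also records the facts among its entries and any node colors. Tests start from equality types unless stated otherwise.

### 3.2 Local relational tests

Let $\mathbf v[i/w]$ be the tuple $\mathbf v$ with entry $i$ replaced by $w$. For a coloring $\chi$ of $V^k$, define

$$
\begin{aligned}
L_i\chi(\mathbf v)&=\big(\chi(\mathbf v),\{\!\{(\chi(\mathbf v[i/w]),r)\mid r\in R,\ w\in\mathcal N_r(v_i)\}\!\}\big),\\
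L_i^{\rm ro}\chi(\mathbf v)&=\big(L_i\chi(\mathbf v),\{\!\{\chi(\mathbf v[i/w])\mid w\in V\}\!\}\big).
\end{aligned}
$$

A round of $\mathsf{rawl}_2$ replaces $\chi$ by $L_2\chi$. A round of $\mathsf{rwl}_k$ replaces it by $(L_1\chi,\dots,L_k\chi)$. The variants *with readout* use $L_i^{\rm ro}$. A superscript $+$ means that an inverse fact $r^-(v,w)$ is first added for each fact $r(w,v)$ with $w\ne v$.

The *iteration number* of a test is the largest number of rounds it needs to reach its stable partition on a graph with at most $n$ nodes.

## 4 Stacks of conditional message passing networks

Fix a query relation and omit it from the notation. A C-MPNN starts from pairwise features $\mathbf h^{(0)}_{v|u}$. It computes $\mathbf h^{(t+1)}_{v|u}$ from three inputs: an earlier feature of $(u,v)$, relation-specific messages from the pairs $(u,w)$ with $w\in\mathcal N_r(v)$, and optionally a readout of all pairs $(u,w)$. We impose no restriction on its depth, width, history function, or component functions.

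**Stacks.** A *stack of height $s$* is a sequence of $s$ C-MPNNs. The first is initialized from the equality type of $(u,v)$. Each later one is initialized at $(u,v)$ from this type and the preceding output at $(v,u)$. When $s$ is even, we transpose the final output back.

**Sweeps.** A *sweep* applies one operator $L_i$ finitely many times, and a *sweep with readout* does the same with $L_i^{\rm ro}$. A sweep is *full* if its result is stable under that operator. Let $\mathsf{alt}^{(s)}$ be the coloring of pairs after $s$ full sweeps without readout, in coordinates $2,1,2,\dots$.

## 5 Characterizing the cost of symmetry

### 5.1 A Weisfeiler-Leman characterization of stacks

Each member of a stack corresponds to one sweep.

**Proposition 5.1.** *Let $G$ be a knowledge graph with $n$ nodes.*

1. *The output of any stack of height $s$ is refined by a coloring obtained by $s$ sweeps with readout. If the stack has no readout, its output is refined by $\mathsf{alt}^{(s)}$.*
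2. *Some stack of height $s$ without readout has output equivalent to $\mathsf{alt}^{(s)}$.*
3. *For $s\ge2n^2$, the coloring $\mathsf{alt}^{(s)}$ is equivalent to the stable coloring of $\mathsf{rwl}_2$.*

### 5.2 Tight bounds on sweeps and rounds

Item 3 uses only the number of pairs. Our main result shows that this counting bound has the right order, in every dimension.

**Theorem 5.2.** *There are constants $c,C>0$ with the following property. For all $k\ge2$ and $n\ge Ck^3$, there is a connected, uncolored, simple graph $G$ with at most $n$ nodes and maximum degree at most $14$, containing nodes $u,z_0,z_1$, such that:*

1. *The stable coloring of $\mathsf{rwl}_k$ separates $(u,\dots,u,z_0)$ from $(u,\dots,u,z_1)$.*
2. *No sequence of at most $(cn/k)^k$ sweeps separates these tuples, even with readout and starting from atomic types.*
3. *Let $G_b$ be $G$ with $z_b$ marked by a node color, and start from atomic types. Then $\mathsf{rwl}_k$ eventually gives $G_0$ and $G_1$ different color histograms, but no sequence as in item 2 does.*

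Inverse relations do not affect the theorem, since the relation of $G$ is symmetric.

The graph encodes $k$ cycles with lengths $4p_1,\dots,4p_k$, where the $p_j$ are distinct primes. Separating $z_0$ from $z_1$ requires carrying a parity along all cycles at once, with one tuple entry on each. The parity is lost if two entries fall out of step modulo four. The entries therefore behave as one point on a cycle of length $4p_1\cdots p_k$, and a sweep of any depth advances that point by at most one step.

**Corollary 5.3.** *The stack height needed to match $\mathsf{rwl}_2$ on graphs with at most $n$ nodes is $\Theta(n^2)$, with or without readout. Without readout, height $s+1$ is strictly more expressive than height $s$, for every $s\ge1$.*

The same graphs determine the iteration numbers.

**Theorem 5.4.** *The following hold with or without inverse relations or readout, starting from either equality types or atomic types.*

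1. *The iteration number of $\mathsf{rawl}_2$ is at most $2n-1$.*
2. *There are constants $c,C>0$ such that, for all $k\ge2$ and $n\ge Ck^3$, the iteration number of $\mathsf{rwl}_k$ lies between $(cn/k)^k$ and $(Cn/k)^k$.*

Thus a symmetric local network that updates all pairs in each layer may need $\Omega(n^4)$ pair updates to match its test, even on sparse graphs. A C-MPNN needs only $O(n^3)$ to match $\mathsf{rawl}_2$.

### 5.3 Costs in the relational WL landscape

Each step in the hierarchy of [1] combines a test with a mirror image of itself. The mirror image either exchanges the two coordinates or uses the inverse facts in place of the original ones. Run the weaker test and its mirror image alternately, each until it is stable and each starting from the preceding coloring. The *cost* of the step is the worst-case number of runs needed to reach the stable coloring of the stronger test.

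**Theorem 5.5.** *The four steps have the following costs.*

| Weaker test | Stronger test | Mirror image | Cost |
|---|---|---|---|
| $\mathsf{rawl}_2$ | $\mathsf{rawl}_2^+$ | inverse facts | $\Theta(n)$ |
| $\mathsf{rawl}_2$ | $\mathsf{rwl}_2$ | exchanged coordinates | $\Theta(n^2)$ |
| $\mathsf{rawl}_2^+$ | $\mathsf{rwl}_2^+$ | exchanged coordinates | $\Theta(n^2)$ |
| $\mathsf{rwl}_2$ | $\mathsf{rwl}_2^+$ | inverse facts | $\Theta(n^2)$ |

## 6 Outlook and limitations

Composition removes the asymmetry of conditional message passing, but it can take quadratically many networks. Restricting a higher-order test to local aggregation makes each round cheaper, yet it can increase the number of rounds by a polynomial factor.

These are worst-case results, and we make no claim about the height needed on benchmark data. They concern invariant networks and do not cover node identifiers or random features. We leave open the iteration number for dimensions above order $n^{1/3}$, and the savings possible when a few folklore rounds are mixed with local ones.

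## A Proofs of technical statements

### A.1 Proof of Proposition 5.1

The operators $L_i$ and $L_i^{\rm ro}$ refine their argument and preserve the refinement order. This gives the following comparison, both with and without readout.

**Observation A.1.** *From a given initial coloring, $kt$ full sweeps that cycle through the coordinates refine $t$ rounds of $\mathsf{rwl}_k$. The stable coloring of $\mathsf{rwl}_k$ refines every coloring obtained by sweeps.*

If $\chi$ refines all features that a C-MPNN has computed so far, then $L_2^{\rm ro}\chi$ determines all inputs to its next update. Without readout, $L_2\chi$ does. Transposition exchanges the coordinates, so item 1 follows by induction.

For item 2 we use [1, Theorem 5.1(2)]. It states that, for a given graph, any initial coloring $\eta$ with $\eta(u,u)\ne\eta(u,v)$ whenever $u\ne v$, and any $t$, some C-MPNN without readout computes features equivalent to $t$ rounds of $\mathsf{rawl}_2$ from $\eta$. All our colorings refine equality types, so we can apply this once per sweep.

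Item 3 follows from Observation A.1, since a partition of $V^2$ can be properly refined fewer than $n^2$ times. ∎

### A.2 The graphs of Theorem 5.2

Fix $k\ge2$ and distinct primes $p_1,\dots,p_k$. Put

$$P=p_1\cdots p_k,\qquad D=4\lfloor P/2\rfloor .$$

Then $2P-2\le D\le2P$, so $0$ and $D$ have cyclic distance $D$ in $\mathbb Z_{4P}$. By the Chinese remainder theorem, residues $t_j\in\mathbb Z_{4p_j}$ come from a common $t\in\mathbb Z_{4P}$ exactly when they agree modulo $4$, and $t$ is then unique.

**Tracks.** The *track* $\Gamma_j$ is an edge-labeled graph with three parts:

- A cycle on $\mathbb Z_{4p_j}$, whose edge $\{i,i+1\}$ carries the *cycle letter* $i\bmod4$.
- An *entry tail*, which is a path attached at $0$ and labeled outwards by $\alpha_1,\dots,\alpha_{k+2}$.
- An *exit tail*, which is a path attached at $D\bmod 4p_j$ and labeled outwards by $\omega_1,\dots,\omega_{k+2}$.

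The tracks are disjoint but use the same letters. The *base* of a tail letter is $0$ for the $\alpha$'s and $D$ for the $\omega$'s. The free ends of the tails are called *tips*. The map $\pi_j:V(\Gamma_j)\to\mathbb Z_{4p_j}$ fixes the cycle and sends each tail to its point of attachment.

**Equations.** We work over $\mathbb F_2$. Every track vertex $v$ that is not a tip has a *track variable* $x_v$. The exit tip of $\Gamma_k$ also has one, called $z$. At all other tips, $x_v$ denotes the constant $0$.

Each letter $a$ has variables $h_a^1,\dots,h_a^k$ and $y_a^1,\dots,y_a^{k-1}$, and we put $y_a^0=y_a^k=0$. The equations are

$$
\begin{aligned}
x_v+x_w+h_a^j&=0&&\text{for each edge }vw\text{ of }\Gamma_j\text{ with letter }a,&&(1)\\
y_a^{j-1}+h_a^j+y_a^j&=0&&\text{for each letter }a\text{ and }1\le j\le k.&&(2)
\end{aligned}
$$

Each has two or three variables. For a fixed letter $a$, the equations (2) express $\sum_jh_a^j=0$.

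**Bags.** A *bag* has a set of variables, and its *nodes* are certain assignments to them. Different bags have disjoint sets of nodes. The *main bags* and their adjacencies are as follows:

- Each equation is a bag, whose nodes are its satisfying assignments.
- Each occurrence of a variable in an equation gives a *copy* of that variable. This is a bag with two nodes, one per value, and it is adjacent to the equation. The copies of each variable are joined in a path.
- A bag $U$ has no variables and one node $u$. It is adjacent to the unique copy $Z$ of $z$, whose nodes we call $z_0$ and $z_1$.

Two nodes of $G$ are adjacent when their bags are adjacent and they agree on all shared variables. So far, all nodes in a bag have the same degree, which is at most $4$. Each node has a neighbor in every adjacent bag.

The graph of main bags is connected and has maximum degree $3$. Hence we can choose numbers $\gamma(B)\in\{1,\dots,10\}$ that differ on bags at distance one or two. Attach to each main bag $B$ enough pendant duplicates of $B$ to raise the degree of its nodes to $4+\gamma(B)$. A duplicate has the same variables and assignments as $B$, so its nodes have degree $1$.

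This completes $G$. It has maximum degree at most $14$ and $O(p_1+\dots+p_k+k^2)$ nodes. It is connected, since every node can follow a path of bags to $u$.

### A.3 The symmetric test separates the targets

Call two $k$-tuples $\mathbf v,\mathbf v'$ *twins* if they have the same stable $\mathsf{rwl}_k$ color and, for each $i$, the entries $v_i,v_i'$ lie in the same main bag $B_i$. Their *difference* $\delta_i=v_i+v_i'$ is an assignment to the variables of $B_i$. If $B_i$ is an equation, then $\delta_i$ satisfies it.

**Lemma A.2.** *Let $\mathbf v,\mathbf v'$ be twins.*

1. *If a main bag $B'$ is adjacent to $B_i$, then entry $i$ of both tuples can be moved into $B'$ so that they remain twins and $\delta_i$ is unchanged on shared variables.*
2. *If $B_i$ and $B_l$ both contain a variable $\xi$, then $\delta_i(\xi)=\delta_l(\xi)$.*
3. *If $B_j$ contains $h_a^j$ for every $j$, then $\sum_j\delta_j(h_a^j)=0$.*

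*Proof.* For item 1, choose a neighbor $w\in B'$ of $v_i$. By stability, $v_i'$ has a neighbor $w'$ such that $\mathbf v[i/w]$ and $\mathbf v'[i/w']$ have the same color. A stable color determines the degrees of all entries, so $w'$ has degree $4+\gamma(B')$. This forces $w'\in B'$. Adjacent nodes agree on shared variables, so the difference is preserved there.

For item 2, the main bags containing $\xi$ form a connected subgraph. Use item 1 to move entries $i$ and $l$ through this subgraph into one copy of $\xi$. The two entries coincide in the first tuple exactly when they coincide in the second. Since the copy has two nodes, their differences agree.

For item 3, move entry $1$ along copies of $h_a^1$ into the first equation (2) for $a$. Then move it through the remaining equations (2), along copies of $y_a^1,\dots,y_a^{k-1}$. By item 2 and induction, its difference on $y_a^j$ is the sum of the original values $\delta_l(h_a^l)$ over $l\le j$. The last equation gives the claim. ∎

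**Lemma A.3.** *No twins have last entries $z_0$ and $z_1$.*

*Proof.* In each track, take the walk that starts at the exit tip, follows the tail, makes $D$ decreasing steps on the cycle, and follows the entry tail to its tip. These $k$ walks read the same word.

Suppose such twins exist. Move each entry $j$ to the equation of the first edge of walk $j$. For $j=k$ this takes one move and preserves $\delta_k(z)=1$. The other walks start at constants, whose difference we take to be $0$. The differences at the $k$ starting vertices therefore sum to $1$.

The current edges share a letter. By (1) and Lemma A.2(3), the differences at their far ends also sum to $1$. Move each entry to the equation of its next edge, along copies of the shared track variable, and repeat. We conclude that the differences at the entry tips sum to $1$. All of these are constants, which is a contradiction. ∎

### A.4 Few sweeps do not separate the targets

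**Flips.** Let $S$ be a set of track vertices that contains no tip except possibly that of $z$. Suppose that, within each track, edges with the same letter are either all cut by $S$ or all uncut. The *flip* of $S$ is the following assignment:

- $x_v=1$ exactly when $v\in S$;
- $h_a^j=1$ exactly when the $a$-edges of $\Gamma_j$ are cut;
- $y_a^j=h_a^1+\dots+h_a^j$ for $1\le j<k$.

A letter is *odd* if it is cut in an odd number of tracks. A flip satisfies every equation except the last equation (2) of each odd letter. Flips are closed under addition, and their sets of odd letters combine by symmetric difference.

For a tail letter $a$, let $\Phi_a$ be the set of flips $\varphi$ that have $\varphi(z)=1$ and have $a$ as their only odd letter. The flip of the single vertex carrying $z$ belongs to $\Phi_{\omega_{k+2}}$.

A bag *touches* $a$ if it contains some $h_a^j$ or $y_a^j$. Each bag touches at most one letter. For $\varphi\in\Phi_a$, the map $w\mapsto w+\varphi$ permutes the nodes of every bag that does not touch $a$. It preserves adjacency and non-adjacency among these nodes, fixes $u$, and exchanges $z_0$ with $z_1$.

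**Times.** A bag *lies on track $j$* if it contains a track variable of $\Gamma_j$. Its *footprint* is the set of $\pi_j(v)$ over its track variables $x_v$. This is one residue or two consecutive residues. Adjacent bags on the same track have intersecting footprints.

A *position* is a $k$-tuple $\mathbf B$ of bags. Its set of *times*, $\mathrm{Tm}(\mathbf B)$, consists of the $t\in\mathbb Z_{4P}$ such that, for every $j$, some bag of $\mathbf B$ on track $j$ has $t\bmod4p_j$ in its footprint. The position is *locked* if it has a time. A locked position has exactly one bag on each track.

The next lemma lets us change the odd letter of a flip without affecting a position.

**Lemma A.4.** *Let $a,b$ be tail letters that no bag of $\mathbf B$ touches. Suppose that $\mathbf B$ is unlocked, or that $a,b$ have the same base and this base is not a time of $\mathbf B$. Then every $\varphi\in\Phi_a$ agrees with some $\varphi'\in\Phi_b$ on all variables of $\mathbf B$.*

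*Proof.* Assume $a\ne b$. It suffices to find a flip $\psi$ whose odd letters are $a$ and $b$ and which vanishes on $z$ and on the variables of $\mathbf B$. We then take $\varphi'=\varphi+\psi$.

The $a$-edge and the $b$-edge are bridges of $\Gamma_j$. Let $S_j$ be the component lying between them, which contains no tip. If $\mathbf B$ contains no track variable from some $S_j$, then the flip of that $S_j$ works.

If the bases are equal, then $\pi_j$ maps all of $S_j$ to this base modulo $4p_j$. The base is not a time of $\mathbf B$, so some $S_j$ is missed and we are done.

It remains to treat different bases, where $\mathbf B$ is unlocked and has exactly one bag on each track. Reduce the $k$ footprints modulo $4$. By the Chinese remainder theorem, the resulting sets have no common element. Each is a vertex or an edge of a $4$-cycle, and any pairwise intersecting family of such sets has a common element. Hence two of them, say those on tracks $j$ and $l$, are disjoint. Let $I\subseteq\mathbb Z_4$ be the one on track $l$, and put

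$$S=\{v\in S_j:\pi_j(v)\bmod4\in I\}\ \cup\ \{v\in S_l:\pi_l(v)\bmod4\notin I\}.$$

Whether a cycle edge of these two tracks is cut depends only on its letter, and the answer is the same in both tracks. Every tail vertex projects to $0$ modulo $4$. Thus $a$ and $b$ are cut in exactly one of the two tracks, and no other tail letter is cut. So $S$ defines a flip $\psi$ with odd letters $a,b$ and $\psi(z)=0$.

By the choice of $I$, the flip vanishes on the track variables of $\mathbf B$. Every other variable of $\mathbf B$ is the $h$-variable of an equation (1) whose track variables are among these. Hence $\psi$ vanishes there too. ∎

Fix a coordinate $i$. For a locked position $\mathbf B$, consider all positions reachable by repeatedly replacing the $i$-th bag by an adjacent bag while staying locked. Let $\mathrm{Tm}_i(\mathbf B)$ be the union of their sets of times, including that of $\mathbf B$. For unlocked $\mathbf B$, put $\mathrm{Tm}_i(\mathbf B)=\emptyset$.

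**Lemma A.5.** *Any two elements of $\mathrm{Tm}_i(\mathbf B)$ have cyclic distance at most $1$.*

*Proof.* The $k-1$ fixed bags occupy distinct tracks, and the moving bag stays on the remaining track $j$. Let $t,t'$ be times of the same position or of two consecutive positions. For each $l$ we have $t-t'\equiv d_l\pmod{4p_l}$, where $|d_l|\le1$ for $l\ne j$ and $|d_j|\le2$.

The integers $d_l$ agree modulo $4$ and differ by at most $3$, so they are equal. As $k\ge2$, their common value $d$ has $|d|\le1$, and $t-t'\equiv d\pmod{4P}$.

It follows that $\mathrm{Tm}_i(\mathbf B)$ is a cyclic interval. For any $l\ne j$, its reduction modulo $4p_l$ lies in one fixed footprint, which has at most two elements. So the interval cannot contain three consecutive times. ∎

For a tuple $\mathbf v$ with position $\mathbf B$, write $\mathbf v\sim_\ell\mathbf v+\varphi$ if $\varphi\in\Phi_a$ for a tail letter $a$ such that

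- no bag of $\mathbf B$ touches $a$, and
- every time of $\mathbf B$ has distance greater than $\ell$ from the base of $a$.

**Lemma A.6.** *Apply the same $\ell\le P-2$ sweeps with readout to $G_0$ and $G_1$, starting from atomic types. If $\mathbf v\sim_\ell\mathbf v'$, then the color of $\mathbf v$ in $G_0$ equals that of $\mathbf v'$ in $G_1$.*

*Proof.* For $\ell=0$, adding $\varphi$ preserves equality and adjacency and sends the mark of $G_0$ to that of $G_1$.

Suppose the claim holds for $\ell$, and let the next sweep use coordinate $i$. Define $\approx$ like $\sim_\ell$, but with $\mathrm{Tm}_i$ in place of $\mathrm{Tm}$. By Lemma A.5,

$$\sim_{\ell+1}\ \subseteq\ \approx\ \subseteq\ \sim_\ell .$$

It therefore suffices to show that one application of $L_i^{\rm ro}$ preserves equality of colors on $\approx$-related tuples.

Call a base *safe* for a position $\mathbf B$ if it has distance greater than $\ell$ from every element of $\mathrm{Tm}_i(\mathbf B)$. Every position has a safe base, since otherwise Lemma A.5 would give $D\le2\ell+1\le2P-3$.

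Let $\mathbf v\approx\mathbf v+\varphi$, with position $\mathbf B$ and letter $a$. For a bag $B'$, put $\mathbf B'=\mathbf B[i/B']$. We compare the two multisets in $L_i^{\rm ro}$ one bag $B'$ at a time.

*Neighbors.* Let $B'$ be adjacent to $B_i$. If $\mathbf B$ is unlocked, choose any safe base for $\mathbf B'$. If $\mathbf B$ is locked, choose the base of $a$. This base is not a time of $\mathbf B$. It is safe for $\mathbf B'$, because either $\mathbf B'$ is unlocked or $\mathrm{Tm}_i(\mathbf B')=\mathrm{Tm}_i(\mathbf B)$.

Among the $k+2$ letters with the chosen base, some $b$ is touched by neither $\mathbf B$ nor $B'$. Lemma A.4 gives $\varphi'\in\Phi_b$ that agrees with $\varphi$ on $\mathbf B$. The map $w\mapsto w+\varphi'$ is then a bijection from the neighbors of $v_i$ in $B'$ to those of $v_i+\varphi$ in $B'$, and

$$\mathbf v[i/w]\ \approx\ (\mathbf v+\varphi)[i/(w+\varphi')].\tag{3}$$

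So the neighbor multisets agree.

*Readout.* Let $B'$ be arbitrary. Choose a letter $b$ that is touched by neither $\mathbf B$ nor $B'$ and whose base is safe for $\mathbf B'$. Replacing $B_i$ by a repetition of another entry of $\mathbf B$ gives an unlocked position. Applied there, Lemma A.4 yields $\varphi'\in\Phi_b$ that agrees with $\varphi$ on all $B_l$ with $l\ne i$. The map $w\mapsto w+\varphi'$ permutes $B'$ and satisfies (3). So the readout multisets agree. ∎

### A.5 Proof of Theorem 5.2

Let $p=\lfloor n/(C_0k)\rfloor$ for a sufficiently large constant $C_0$, and take $C$ large in terms of $C_0$. Since $n\ge Ck^3$, Chebyshev's estimates provide $k$ distinct primes in $(p,2p]$. The resulting graph has $O(kp+k^2)$ nodes, which is at most $n$. Also $P-2\ge p^k\ge(cn/k)^k$ for a suitable constant $c$.

Item 1 follows from Lemma A.3.

For item 2, the position $(U,\dots,U,Z)$ is unlocked and touches no letter. Hence $(u,\dots,u,z_0)\sim_\ell(u,\dots,u,z_1)$ for all $\ell$. By Lemma A.6, their colors in $G_0$ and $G_1$ agree after at most $P-2$ sweeps. They still agree when the marks are forgotten.

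For item 3, Lemma A.4 at this same position shows that every $\Phi_b$ is nonempty. Let $\ell\le P-2$. As in Lemma A.6, each position has an untouched letter $b$ whose base is farther than $\ell$ from all its times. Adding a fixed member of $\Phi_b$ matches the tuples of that position in $G_0$ with equally colored tuples in $G_1$. So the histograms agree.

Finally, suppose that the $\mathsf{rwl}_k$ histograms agreed in every round. Then the unique fully marked tuples $(z_0,\dots,z_0)$ and $(z_1,\dots,z_1)$ would always have equal colors. After forgetting the marks they would be twins, contrary to Lemma A.3. ∎

### A.6 Proofs of Corollary 5.3 and Theorem 5.4

**Corollary 5.3.** The bounds follow from Proposition 5.1 and Theorem 5.2 with $k=2$. If $\mathsf{alt}^{(s)}$ and $\mathsf{alt}^{(s+1)}$ are equivalent on a graph, with $s\ge1$, then they are stable under both $L_1$ and $L_2$. They are then equivalent to the stable coloring of $\mathsf{rwl}_2$. For large $n$, the graph of Theorem 5.2 rules this out. ∎

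**Theorem 5.4(1).** Fix two sources $u,u'$. The update of a pair in $\{u,u'\}\times V$ depends only on pairs in this set, even with readout. The partition of this set is therefore stable after at most $2n-1$ rounds. Any two pairs lie in such a set. ∎

**Theorem 5.4(2).** Each variant eventually separates the two tuples of Theorem 5.2. If it does so after $t$ rounds, then so do $kt$ sweeps with readout, by Observation A.1. Thus $t>(cn/k)^k/k\ge(cn/(2k))^k$, with $c$ as in Theorem 5.2.

For the upper bound, the symmetric group on the $k$ coordinates acts on $V^k$, and it permutes the color classes of every round. Choose representatives $\mathbf v_1,\dots,\mathbf v_M$ of its orbits on $V^k$, where $M=\binom{n+k-1}{k}$. For an invariant partition, consider the quantity

$$\#\{\text{orbits of classes}\}+\sum_{i=1}^M\log_2\big|\text{orbit of the class containing }\mathbf v_i\big| .$$

It is at most $M(1+\log_2k!)$. Under invariant refinement, the first term does not decrease and each orbit size is multiplied by a positive integer. If no term increases, the number of classes is unchanged. So each proper refinement raises the quantity by at least $1$. For $k\le n$ we have $M\le(2en/k)^k$, and the bound $(Cn/k)^k$ follows. ∎

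### A.7 Proof of Theorem 5.5

As in Observation A.1, two consecutive runs refine one round of the stronger test, and no run refines beyond its stable coloring. All four upper bounds therefore follow from Theorem 5.4. The lower bounds in the two middle rows follow from Theorem 5.2.

For the other rows, note that the color of a pair after $t$ rounds is determined by, and determines, its colored unravelling of depth $t$. If all directed walks in the graph have length at most $d$, then $\mathsf{rawl}_2$ therefore stabilizes within $d$ rounds from any coloring, and $\mathsf{rwl}_2$ within $2d$ rounds. The same holds on the inverse facts.

*First row.* Take a path on $0,\dots,n-1$, with every edge directed from its even end to its odd end. Here $d=1$, so $s$ runs are refined by $s$ rounds of $\mathsf{rawl}_2^+$. For $v=\lfloor n/2\rfloor$, the pairs $(0,v)$ and $(0,v+2)$ have the same color for $n/2-O(1)$ rounds. They are eventually separated by the distance of the target from the source. The cost is thus $\Omega(n)$.

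*Last row.* Take the graph $G$ of Appendix A.2 with $k=2$. Adjacent nodes have different degrees, so we can orient each edge towards the larger degree. Only eleven degrees can occur, so $d\le10$. Hence $s$ runs are refined by $20s$ rounds of $\mathsf{rwl}_2^+$ on the oriented graph.

One round of $\mathsf{rwl}_2$ on $G$ records the degrees of both entries, and degrees determine the orientation. By induction, those $20s$ rounds are refined by $20s+1$ rounds of $\mathsf{rwl}_2$ on $G$.

Conversely, the stable coloring of $\mathsf{rwl}_2^+$ on the oriented graph refines that of $\mathsf{rwl}_2$ on $G$, so it separates $(u,z_0)$ from $(u,z_1)$. By Theorem 5.2 and Observation A.1, reaching it requires $20s+1=\Omega(n^2)$. ∎
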